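\documentclass[12pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\renewcommand{\d}{\,\mathrm{d}}
\def\R{\mathbb{R}}
\def\H{\mathbb{H}}
\def\V{\mathbb{V}}
\def\X{\mathbb{X}}
\def\Y{\mathbb{Y}}
\def\L{\mathrm{L}}
\def\O{\mathcal{O}}
\def\A{\mathrm{A}}
\def\B{\mathrm{B}}
\def\C{\mathcal{C}}
\def\D{\mathrm{D}}
\def\G{\mathrm{G}}
\def\U{\mathrm{U}}
\def\W{\mathrm{W}}
\def\rV{\mathrm{V}}
\def\J{\mathscr{J}}
\def\F{\mathscr{F}}
\def\Q{\mathscr{Q}}
\def\dd{\mathfrak{d}}
\def\u{\mathbf{u}}
\def\v{\mathbf{v}}
\def\w{\mathbf{w}}
\def\y{\mathbf{y}}
\def\z{\mathbf{z}}
\def\f{\mathbf{f}}
\def\g{\mathbf{g}}
\def\h{\mathbf{h}}
\def\q{\mathbf{q}}
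\def\e{\mathbf{e}}
\def\bb{\mathbf{b}}
\def\bY{\mathbf{Y}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\curl}{curl}

\begin{document}

\title[Small-time uniqueness of optimal controls for the 2D CBF equations]{The exact range of absorption exponents for small-time uniqueness of optimal controls of the two dimensional convective Brinkman-Forchheimer equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{Convective Brinkman-Forchheimer equations, optimal control, small-time uniqueness, non-uniqueness, critical exponent}
\subjclass[2020]{49J20, 49K40, 35Q35, 76D55}

\begin{abstract}
Incompressible flow in a saturated porous medium is modelled by the convective Brinkman-Forchheimer (CBF) equations
$$\partial_t\u-\mu\Delta\u+(\u\cdot\nabla)\u+\alpha\u+\beta|\u|^{r-1}\u+\nabla p=\f+\D\U,\quad \nabla\cdot\u=0.$$
On a smooth bounded planar domain, we minimize the sum of the tracking errors, the enstrophy and a quadratic control cost. A theorem of Mohan asserts that for $r=1,2,3$ the optimal control is unique if the time horizon is small. We determine how far this extends. For every nonzero bounded control operator $\D$, small-time uniqueness holds for all finite-energy data if and only if $r=1$ or $2\le r\le3$. More generally, let $0<s\le 1$, let the force and the range of $\D$ have Sobolev regularity $-s$, and let the initial velocity have regularity $1-s$. Then the exact range is $r=1$ or $2\le r\le 1+2/s$. For every other $r>1$, we construct a dense set of data, each of which has at least two optimal controls at every horizon of a sequence $T_n\downarrow0$. There are such examples in which the fluid starts from rest and the force and the final target are arbitrarily small.
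\end{abstract}

\maketitle

\section{Introduction}\label{sec1}

The convective Brinkman-Forchheimer (CBF) equations are the Navier-Stokes equations with the drag of a porous medium added. Let $\O\subset\R^2$ be a bounded domain with smooth boundary. The velocity $\u$ and the pressure $p$ of the controlled flow satisfy
\begin{equation}\label{cbf}
\left\{
\begin{aligned}
\partial_t\u-\mu\Delta\u+(\u\cdot\nabla)\u+\alpha\u+\beta|\u|^{r-1}\u+\nabla p&=\f+\D\U&&\text{in }(0,T)\times\O,\\
\nabla\cdot\u&=0&&\text{in }(0,T)\times\O,\\
\u&=\mathbf 0&&\text{on }(0,T)\times\partial\O,\\
\u(0)&=\u_0&&\text{in }\O.
\end{aligned}
\right.
\end{equation}
Here $\mu,\beta>0$ and $\alpha\ge0$ are fixed, and $r\in[1,\infty)$ is the absorption exponent. The force $\f$ is given. The control $\U$ takes values in a separable Hilbert space $\mathbb U$ and acts through a bounded linear operator $\D$.

In two dimensions, the system \eqref{cbf} has a unique global weak solution for every $r\ge1$ (see \cite{AO,GM1}). Its optimal control was studied by Mohan \cite{M}, following the theory for the Navier-Stokes equations (cf. \cite{AT,Fu}). The cost in \cite{M} measures the distance to a desired velocity, the enstrophy, the control effort and the distance to a final target. That work is confined to $r=1,2,3$, and \cite[Remark 4.4]{M} attributes the exclusion of $r>3$ to estimates that could not be closed. Optimality conditions have since been obtained for the three dimensional critical equations \cite{KC}, and for strong solutions on the two dimensional torus with any $r>1$ \cite{GM2}. It is therefore natural to ask whether the restriction on $r$ is only technical. We answer this for \cite[Theorem 4.5]{M}, which asserts that, with a quadratic control cost, the optimal control is unique when $T$ is sufficiently small.

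Nonlinear tracking problems are known to have several minimizers for some data. Pighin \cite{P} gave examples for semilinear elliptic equations, and sufficient conditions for uniqueness in that setting are found in \cite{ADH}. Christof and Hafemeyer \cite{CH} showed, by the theory of Chebyshev sets \cite{K}, that every weakly continuous non-affine control-to-state map leads to non-uniqueness for some desired state and desired control. For an evolution equation, that argument fixes $T$ first and gives no bound on the resulting data. It applies equally when small-time uniqueness is true. To contradict small-time uniqueness, one needs a \emph{single} datum with several minimizers at arbitrarily small horizons. We know of no earlier example of this kind for \eqref{cbf}.

In this work, we give a complete classification. Let $0<s\le1$. Assume that $\f$ is square integrable in time with values in the solenoidal Sobolev space of order $-s$, that $\D\ne0$ maps into the same space, that $\u_0$ has regularity $1-s$, and that the targets are square integrable. The setting of \cite{M} is $s=1$. We prove that small-time uniqueness holds for all such data if and only if
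\begin{equation}\label{range}
r=1\qquad\text{or}\qquad 2\le r\le 1+\frac2s .
\end{equation}
Outside this range, there is a dense set of data, each of which has at least two optimal controls along a sequence $T_n\downarrow0$. Thus, for $s=1$, the exponents $1,2,3$ of \cite{M} are exactly the boundary points of the set $\{1\}\cup[2,3]$ on which the theorem is true. The counterexamples exist on every domain and for every $\D\neq0$, from the identity to a single smooth actuator.

The two failures have different causes. For $1<r<2$, the drag is not twice differentiable where the fluid is at rest. For $r>1+2/s$, short intense pulses at small scales cost almost nothing in the norm of the force. This alone is not enough, because a smooth actuator does not excite small scales. However, in the linearized equations a pulse acts as a solid wall, as in Brinkman penalization \cite{ABF}, and the pressure drives the perturbation through a gap between two walls. A gap of relative width $\varepsilon$ multiplies the velocity by at least a constant times $1/(\varepsilon|\log\varepsilon|)$. This is the rate known for the electric field in a bow-tie of conductors \cite{KY}, and it falls short of lossless focusing by only a logarithm. A cascade of such gaps carries the perturbation down to a scale at which the curvature of the drag outweighs the control cost. As in the small-dispersion method of \cite{CCT}, supercriticality lets us work on time scales on which the Laplacian is negligible.

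The paper is arranged in the following way. Section \ref{sec2} contains the functional setting and the estimates for the state and linearized systems. In section \ref{sec3}, we formulate the control problem and examine the cost at short horizons. Uniqueness in the range \eqref{range} is proved in section \ref{sec4} (Theorem \ref{unique}). In section \ref{sec5}, we state the non-uniqueness result (Theorem \ref{main}) and reduce it to a local failure of convexity (Proposition \ref{nonconvex}). The latter is proved for $1<r<2$ in section \ref{sec6}, and for $r>1+2/s$ in section \ref{sec7}.

\section{Mathematical Formulation}\label{sec2}

Throughout the paper, $0<T\le1$, $Q_T=(0,T)\times\O$, and the constants $C$ do not depend on $T$. We write $B_\rho(x)$ for an open disk, $B_\rho=B_\rho(0)$ and $\nabla^\perp=(-\partial_2,\partial_1)$.

\subsection{Function spaces}
For an open set $\Omega$, let $\mathcal V(\Omega)$ be the space of smooth divergence free fields with compact support in $\Omega$, and put $\mathcal V=\mathcal V(\O)$. Its closures in $\L^2(\O)$ and $\mathrm H_0^1(\O)$ are $\H$ and $\V$, with $\|\u\|_\V=\|\nabla\u\|_{\L^2}$. The $\L^2$ inner product is $(\cdot,\cdot)$, and $\langle\cdot,\cdot\rangle$ is the duality between $\V'$ and $\V$. A field in $\L^q(\O)$, $q>1$, defines an element of $\V'$, which is zero for gradients. We therefore omit the Helmholtz projection on $\O$ from the notation. The energy space is
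$$\X_T=\mathrm C([0,T];\H)\cap\L^2(0,T;\V),$$
and Ladyzhenskaya's inequality gives $\|\u\|_{\L^4(Q_T)}\le C\|\u\|_{\X_T}$.

\subsection{Linear and nonlinear operators}
Let $\A$ be the Stokes operator. For $\sigma\ge0$, let $\V_\sigma$ be the domain of $\A^{\sigma/2}$ and let $\V_{-\sigma}$ be its dual, so that $\V_0=\H$ and $\V_1=\V$. By interpolation and Sobolev's inequality,
\begin{equation}\label{sob}
\V_\sigma\subset\L^{2/(1-\sigma)}(\O),\qquad 0\le\sigma<1.
\end{equation}
We put $\B(\u,\v)=(\u\cdot\nabla)\v$, $\B(\u)=\B(\u,\u)$ and $\B'(\u)\w=\B(\u,\w)+\B(\w,\u)$. For $\u,\v,\w\in\V$,
$$\langle\B(\u,\v),\w\rangle=-\langle\B(\u,\w),\v\rangle,\qquad \|\B(\u,\v)\|_{\V'}\le\big\||\u||\v|\big\|_{\L^2}.$$
The map $\C(\xi)=|\xi|^{r-1}\xi$ on $\R^2$ is monotone and continuously differentiable. Its derivative
$$\C'(\xi)=|\xi|^{r-1}I+(r-1)|\xi|^{r-3}\xi\otimes\xi$$
is symmetric and positive definite for $\xi\ne0$, and $\C'(0)=0$ if $r>1$. Finally, we set
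$$\G(\u)=\mu\A\u+\B(\u)+\alpha\u+\beta\C(\u),\qquad \G'(\u)=\mu\A+\B'(\u)+\alpha+\beta\C'(\u).$$

\subsection{Abstract formulation and global solvability}
We use the following standard result (see \cite{AO}, \cite[Theorem 3.5]{GM1} and \cite[section 2]{M}).

\begin{theorem}
Let $r\ge1$, $\u_0\in\H$ and $\g\in\L^2(0,T;\V')$. The problem
\begin{equation}\label{state}
\partial_t\u+\G(\u)=\g,\qquad\u(0)=\u_0,
\end{equation}
has a unique weak solution in $\L^\infty(0,T;\H)\cap\L^2(0,T;\V)\cap\L^{r+1}(Q_T)$. It belongs to $\X_T$, and
\begin{equation}\label{energy}
\|\u\|_{\X_T}^2+\|\u\|_{\L^{r+1}(Q_T)}^{r+1}\le C\big(\|\u_0\|_\H^2+\|\g\|_{\L^2(0,T;\V')}^2\big).
\end{equation}
\end{theorem}

Let $\widetilde\u$ be the solution with data $\widetilde\u_0,\widetilde\g$, and test the difference of the equations with $\y=\u-\widetilde\u$. The monotonicity of $\C$, the bound $|\langle\B(\y,\u),\y\rangle|\le C\|\u\|_\V\|\y\|_\H\|\y\|_\V$ and Gronwall's inequality yield
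\begin{equation}\label{stab}
\|\u-\widetilde\u\|_{\X_T}\le Ce^{C\|\u\|^2_{\L^2(0,T;\V)}}\big(\|\u_0-\widetilde\u_0\|_\H+\|\g-\widetilde\g\|_{\L^2(0,T;\V')}\big).
\end{equation}

\subsection{The linearized system}
We only linearize at smooth flows. Let $\bar\u$ be smooth on $\overline{Q_T}$, with $\bar\u(t)\in\mathcal V$ for all $t$, and consider
\begin{equation}\label{lin}
\partial_t\w+\G'(\bar\u)\w=\g,\qquad\w(0)=\mathbf0.
\end{equation}

\begin{lemma}\label{linear}
Let $\g=\g_1+\g_2$, where $\g_1\in\L^2(0,T;\V')$ and $\g_2\in\L^1(0,T;\L^2(\O))$.
\begin{enumerate}
\item[(i)] The system \eqref{lin} has a unique solution in $\X_T$, and, with $C$ independent of $\bar\u$,
$$\|\w\|_{\X_T}\le Ce^{C\|\bar\u\|^2_{\L^2(0,T;\V)}}\big(\|\g_1\|_{\L^2(0,T;\V')}+\|\g_2\|_{\L^1(0,T;\L^2)}\big).$$
\item[(ii)] If $\g=\bb+\h$, with $\bb\in\V'$ constant in time and $\h\in\L^\infty(0,T;\L^{4/3}(\O))$, then $\w\in\L^\infty(0,T;\V)$.
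\item[(iii)] If $\bar\u$ and $\g=\bb$ are constant in time, then $\w\in\mathrm C^\infty((0,T];\V)$ and $\w(t)/t\to\bb$ in $\V'$ as $t\downarrow0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) follows from the Galerkin method and the estimate used for \eqref{stab}, because $\C'\ge0$.

For (ii), regard \eqref{lin} as a Stokes system and use Duhamel's formula. The lower order terms lie in $\L^2(Q_T)$, so their contribution is bounded in $\V$. The contribution of $\bb$ is $(\mu\A)^{-1}(I-e^{-\mu t\A})\bb$, which is bounded in $\V$. The same is true for $\h$, since $\L^{4/3}(\O)$ maps into $\V_{-1/2}$ and $\|e^{-\mu t\A}\|_{\mathcal L(\V_{-1/2},\V)}\le Ct^{-3/4}$.

In (iii), the operator $\G'(\bar\u)\in\mathcal L(\V,\V')$ satisfies G{\aa}rding's inequality. Hence $-\G'(\bar\u)$, with domain $\V$, generates an analytic semigroup on $\V'$ (see \cite[section 3.6]{Ta}), and $\partial_t\w=e^{-t\G'(\bar\u)}\bb$.
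\end{proof}

\section{Optimal Control Problem: Short Horizons}\label{sec3}

From now on, we fix $s\in(0,1]$ and $\D\in\mathcal L(\mathbb U,\V_{-s})$. A \emph{datum} is an element
$$\dd=(\u_0,\f,\u_d,\u^f)\in\mathscr D_s:=\V_{1-s}\times\L^2(0,1;\V_{-s})\times\L^2(0,1;\H)\times\H .$$
The admissible controls form the space $\mathscr U_T=\L^2(0,T;\mathbb U)$. Norms of data and of controls are written without a subscript. Let $\u_\U$ be the solution of \eqref{state} with $\g=\f+\D\U$. We define
\begin{align*}
\F(\u)&=\frac12\int_0^T\big(\|\u-\u_d\|_\H^2+\|\nabla\times\u\|_{\L^2}^2\big)\d t+\frac12\|\u(T)-\u^f\|_\H^2,\\
\J_{T,\dd}(\U)&=\F(\u_\U)+\frac12\|\U\|^2 .
\end{align*}
An \emph{optimal control} is a global minimizer of $\J_{T,\dd}$ on $\mathscr U_T$. For $s=1$, this is the problem of \cite[Theorem 4.5]{M}. Since $\|\nabla\times\u\|_{\L^2}=\|\u\|_\V$ on $\V$, we have
\begin{equation}\label{expand}
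\F(\u+\y)=\F(\u)+\F'(\u)\y+\tfrac12\Q(\y),
\end{equation}
where
\begin{align*}
\F'(\u)\y&=\int_0^T\big[(\u-\u_d,\y)+(\nabla\u,\nabla\y)\big]\d t+(\u(T)-\u^f,\y(T)),\\
\Q(\y)&=\int_0^T\big(\|\y\|_\H^2+\|\y\|_\V^2\big)\d t+\|\y(T)\|_\H^2\le C\|\y\|_{\X_T}^2.
\end{align*}
The two lemmas of this section hold for all $r\ge1$.

\begin{lemma}\label{basic}
The map $(\dd,\U)\mapsto\J_{T,\dd}(\U)$ is Lipschitz on bounded sets, uniformly in $T$. Each $\J_{T,\dd}$ is weakly sequentially lower semicontinuous and has a minimizer. If $\dd^m\to\dd$ and $\U^m$ minimizes $\J_{T,\dd^m}$, then a subsequence of $(\U^m)$ converges strongly to a minimizer of $\J_{T,\dd}$.
\end{lemma}

\begin{proof}
The first assertion follows from \eqref{energy} and \eqref{stab}. Let $\U^m\rightharpoonup\U$. The states are bounded as in \eqref{energy}, and their time derivatives are bounded in $\L^{(r+1)/r}(0,T;\V')$. By the Aubin-Lions lemma, they are precompact in $\L^2(Q_T)$, so we can pass to the limit in the equation. By uniqueness, $\u_{\U^m}\rightharpoonup\u_\U$ in $\L^2(0,T;\V)$ and $\u_{\U^m}(T)\rightharpoonup\u_\U(T)$ in $\H$. Hence $\U\mapsto\F(\u_\U)$ is weakly sequentially lower semicontinuous. Since $\J_{T,\dd}(\U)\ge\frac12\|\U\|^2$, a minimizer exists.

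In the last assertion, $(\U^m)$ is bounded, and the Lipschitz property shows that it is a minimizing sequence for $\J_{T,\dd}$. A subsequence converges weakly to a minimizer. Both terms of $\J_{T,\dd}$ are weakly lower semicontinuous and their sum converges to its value at the limit. So the norms of the controls converge, and the convergence is strong.
\end{proof}

Fix $\dd$ and let $\u^0$ be its uncontrolled state. As $T\downarrow0$, we have $\u^0(T)\to\u_0$ in $\H$, and the norms of $\u^0$ in $\L^2(0,T;\V)$ and of $\u_d$ in $\L^2(0,T;\H)$ tend to zero. Therefore, for all $\phi\in\mathcal V$ and $\y\in\X_T$,
\begin{equation}\label{slope}
|\F'(\u^0)\y|\le\big(o(1)+\|\u_0-\u^f-\phi\|_\H\big)\|\y\|_{\X_T}+|(\y(T),\phi)|,
\end{equation}
where $o(1)$ does not depend on $\y$ or $\phi$.

\begin{lemma}\label{flat}
Let $\dd\in\mathscr D_s$.
\begin{enumerate}
\item[(i)] The supremum of the norms of the minimizers of $\J_{T,\dd}$ tends to zero as $T\downarrow0$.
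\item[(ii)] There is $K=K(\dd)$ such that for every $\sigma>0$ there is $\varepsilon>0$ with
$$\J_{T,\dd'}(\U)\le\min\J_{T,\dd'}+\sigma^2+K\|\U\|^2$$
whenever $T\le\varepsilon$, $\|\dd'-\dd\|\le\varepsilon$ and $\|\U\|\le1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose $R\ge1$ such that $R^2/2>\J_{T,\dd'}(0)$ for all $T\le1$ and $\|\dd'-\dd\|\le1$. All the minimizers in question have norm at most $R$. For $\|\U\|\le R$, put $\y=\u_\U-\u^0$, where both states correspond to $\dd$. Then $\|\y\|_{\X_T}\le C\|\U\|$ by \eqref{stab}, and
\begin{equation}\label{flat1}
\J_{T,\dd}(\U)=\J_{T,\dd}(0)+\F'(\u^0)\y+\tfrac12\Q(\y)+\tfrac12\|\U\|^2 .
\end{equation}
The derivative $\partial_t\y$ is bounded in $\L^{(r+1)/r}(0,T;\V')$ and $\y(0)=\mathbf 0$. Thus $|(\y(T),\phi)|\le CT^{1/(r+1)}\|\phi\|_\V$. By \eqref{slope} and the density of $\mathcal V$ in $\H$,
$$\sup_{\|\U\|\le R}|\F'(\u^0)\y|\to0\quad\text{as }T\downarrow0.$$
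Now \eqref{flat1} gives (i), and also (ii) for $\dd'=\dd$ with $\sigma^2/2$ in place of $\sigma^2$. The uniform Lipschitz property in Lemma \ref{basic} gives (ii) for $\dd'$ near $\dd$.
\end{proof}

\section{Uniqueness of Optimal Controls in Small Time}\label{sec4}

The case $s=1$, $r\in\{1,2,3\}$ of the next theorem is the statement of \cite[Theorem 4.5]{M}. We include that case in the proof, since the constant in the concluding inequality of the argument in \cite{M} does not tend to zero with $T$. Our proof compares two minimizers with their midpoint and uses no adjoint system.

\begin{theorem}[Uniqueness]\label{unique}
Let $0<s\le1$ and $\D\in\mathcal L(\mathbb U,\V_{-s})$. Assume that $r=1$ or $2\le r\le1+2/s$. Then for every $\dd\in\mathscr D_s$ there is $T_0>0$ such that $\J_{T,\dd}$ has exactly one minimizer for each $T\in(0,T_0]$.
\end{theorem}

\begin{proof}
If $r=1$, we absorb $\beta$ into $\alpha$ and drop the term $\C$ below. Put
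$$p=\frac4s,\qquad\frac1m=\frac12+\frac1p,\qquad\Y_T=\L^2(0,T;\V)\cap\L^p(Q_T).$$
Then $4/3\le m<2$, $2(r-1)\le p$ and $r+1\le p$.

\smallskip\noindent\textbf{Step 1.} \emph{Linear estimates.}
Let $S(t)=e^{-t(\mu\A+\alpha)}$ and $\mathcal R\h(t)=\int_0^tS(t-t')\h(t')\d t'$. The spectral theorem bounds $S(\cdot)\u_0+\mathcal R\g$ in $\L^\infty(0,T;\V_{1-s})\cap\L^2(0,T;\V_{2-s})$, and hence in $\L^p(0,T;\V_{1-s/2})$. By \eqref{sob},
\begin{equation}\label{u1}
\|S(\cdot)\u_0+\mathcal R\g\|_{\Y_T}\le C\big(\|\u_0\|_{\V_{1-s}}+\|\g\|_{\L^2(0,T;\V_{-s})}\big).
\end{equation}
Moreover, for $\phi\in\mathcal V$,
\begin{equation}\label{u2}
\|\mathcal R\h\|_{\X_T}+\|\mathcal R\h\|_{\Y_T}\le C\|\h\|_{\L^m(Q_T)},\qquad|(\mathcal R\h(T),\phi)|\le CT^{1/4}\|\phi\|_\V\|\h\|_{\L^m(Q_T)} .
\end{equation}
Indeed, the bound in $\X_T$ is the energy estimate with a source in $\L^{4/3}(Q_T)$. Next, $\L^m(\O)$ maps into $\V_{-s/2}$ and $\V_{1-s/2}\subset\L^p(\O)$, so that $\|S(t)\|_{\mathcal L(\L^m,\L^p)}\le Ct^{-1/2}$. The Hardy-Littlewood-Sobolev inequality in time gives the bound in $\L^p(Q_T)$. The last inequality in \eqref{u2} follows from $\|S(\cdot)\phi\|_{\L^4(Q_T)}\le CT^{1/4}\|\phi\|_\V$.

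\smallskip\noindent\textbf{Step 2.} \emph{States of small controls.}
Let $\mathcal N(\u)=(\u\cdot\nabla)\u+\beta\C(\u)$. If $\|\u_1\|_{\Y_T},\|\u_2\|_{\Y_T}\le\sigma\le1$, then
\begin{align}
\|\mathcal N(\u_1)-\mathcal N(\u_2)\|_{\L^m(Q_T)}&\le C\sigma\|\u_1-\u_2\|_{\Y_T},\label{u3}\\
\big\|\mathcal N(\u_1)+\mathcal N(\u_2)-2\mathcal N\big(\tfrac{\u_1+\u_2}2\big)\big\|_{\L^m(Q_T)}&\le C\|\u_1-\u_2\|_{\Y_T}^2.\label{u4}
\end{align}
For the convective term, both follow from H\"older's inequality. For the drag, \eqref{u3} follows from $\||\u_i|^{r-1}\|_{\L^2(Q_T)}\le C\sigma^{r-1}\le C\sigma$. Since $r\ge2$, the second difference of $\C$ is at most $C(|\u_1|+|\u_2|)^{r-2}|\u_1-\u_2|^2$. This gives \eqref{u4}, because $p/r\ge m$.

Fix $\sigma$ so small that the constant in \eqref{u2} times the factor $C\sigma$ in \eqref{u3} is at most $1/2$. As $p<\infty$, we have $\|S(\cdot)\u_0+\mathcal R\f\|_{\Y_T}\to0$ when $T\downarrow0$. So for small $T$ and small $\|\U\|$, the map
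$$\u\mapsto S(\cdot)\u_0+\mathcal R(\f+\D\U)-\mathcal R\mathcal N(\u)$$
is a contraction of the closed $\sigma$-ball of $\Y_T$. Its fixed point is a weak solution, and therefore equals $\u_\U$. For two such controls, \eqref{u1} gives
\begin{equation}\label{u5}
\|\u_{\U_1}-\u_{\U_2}\|_{\Y_T}\le C\|\U_1-\U_2\|.
\end{equation}

\smallskip\noindent\textbf{Step 3.} \emph{Comparison with the midpoint.}
Let $\U_1,\U_2$ be minimizers, with states $\u_1,\u_2$. By Lemma \ref{flat}(i), Step 2 applies to them and to $\bar\U=(\U_1+\U_2)/2$ when $T$ is small. Put $\delta=\|\U_1-\U_2\|$, $\bar\u=(\u_1+\u_2)/2$ and $\z=\u_{\bar\U}-\bar\u$. Then
$$\z=\mathcal R\h,\qquad\h=\tfrac12\big(\mathcal N(\u_1)+\mathcal N(\u_2)\big)-\mathcal N(\u_{\bar\U}).$$
By \eqref{u2}--\eqref{u5}, $\|\h\|_{\L^m(Q_T)}\le C\delta^2+\frac12\|\h\|_{\L^m(Q_T)}$. Hence
$$\|\z\|_{\X_T}\le C\delta^2,\qquad|(\z(T),\phi)|\le CT^{1/4}\|\phi\|_\V\,\delta^2 .$$
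As $T\downarrow0$, both $\delta$ and $\|\bar\u-\u^0\|_{\X_T}$ tend to zero, uniformly in the choice of the minimizers. Together with \eqref{slope} and the density of $\mathcal V$ in $\H$, this gives $|\F'(\bar\u)\z|+\Q(\z)\le o(1)\delta^2$. By the convexity of $\F$,
$$0\le\J_{T,\dd}(\bar\U)-\tfrac12\big(\J_{T,\dd}(\U_1)+\J_{T,\dd}(\U_2)\big)\le\F(\bar\u+\z)-\F(\bar\u)-\frac{\delta^2}8\le\Big(o(1)-\frac18\Big)\delta^2 .$$
Thus $\delta=0$ for all small $T$.
\end{proof}

\begin{remark}
If $\u_0\in\V$, $\f\in\L^2(0,1;\H)$ and $\D\in\mathcal L(\mathbb U,\H)$, then $s$ can be taken arbitrarily small. For such data, small-time uniqueness holds for every $r\ge2$.
\end{remark}

\section{Non-uniqueness at Arbitrarily Small Horizons}\label{sec5}

We say that a datum is \emph{at rest} if $\u_0=\mathbf0$ and $\u_d=\mathbf0$. Our main result is the converse of Theorem \ref{unique}.

\begin{theorem}[Non-uniqueness]\label{main}
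Let $0<s\le1$ and let $\D\in\mathcal L(\mathbb U,\V_{-s})$ be nonzero. Assume that $1<r<2$ or $r>1+2/s$. For every $\dd\in\mathscr D_s$ and $\varepsilon>0$, there are a datum $\dd^*\in\mathscr D_s$ with $\|\dd^*-\dd\|\le\varepsilon$ and a sequence $T_n\downarrow0$ such that every $\J_{T_n,\dd^*}$ has at least two minimizers, with different states. If $\dd$ is at rest, then $\dd^*$ can be taken at rest.
\end{theorem}

The proof rests on the following proposition, which is established in sections \ref{sec6} and \ref{sec7}.

\begin{proposition}[Failure of convexity]\label{nonconvex}
Under the assumptions of Theorem \ref{main}, for every $\dd\in\mathscr D_s$ and $\varepsilon>0$ there are $\dd'\in\mathscr D_s$, $T\le\varepsilon$ and $\U_1,\U_2\in\mathscr U_T$ such that $\|\dd'-\dd\|$, $\|\U_1\|$ and $\|\U_2\|$ are at most $\varepsilon$, and
$$\J_{T,\dd'}\Big(\frac{\U_1+\U_2}2\Big)>\frac12\big(\J_{T,\dd'}(\U_1)+\J_{T,\dd'}(\U_2)\big).$$
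If $\dd$ is at rest, then $\dd'$ can be taken at rest.
\end{proposition}

For $\rV\in\mathscr U_1$, let $\dd\oplus\rV$ be the datum obtained by replacing $\f$ with $\f+\D\rV$. This tilts the cost by a linear functional:
\begin{equation}\label{tilt}
\J_{T,\dd\oplus\rV}(\U-\rV)=\J_{T,\dd}(\U)-(\rV,\U)_{\mathscr U_T}+\tfrac12\|\rV\|_{\mathscr U_T}^2 .
\end{equation}
That non-convexity produces several minimizers after a tilt is the principle behind \cite{K,CH,P}. We need a version in which the tilt is small, vanishes near $t=0$, and can be readjusted within a compact set when the datum is perturbed.

\begin{lemma}\label{tie}
Under the assumptions of Theorem \ref{main}, let $\dd\in\mathscr D_s$ and $\sigma>0$. There are a datum $\dd'$ with $\|\dd'-\dd\|\le\sigma$, times $0<T'<T\le\sigma$, numbers $\varrho,\delta>0$ and a compact set $\mathcal K\subset\mathscr U_1$ containing $0$, with the following properties.
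\begin{enumerate}
\item[(i)] Every $\rV\in\mathcal K$ has norm at most $\sigma$ and vanishes outside $(T',T)$.
\item[(ii)] If $\|\dd''-\dd'\|\le\varrho$, then for some $\rV\in\mathcal K$ the functional $\J_{T,\dd''\oplus\rV}$ has two minimizers at distance at least $\delta$.
\end{enumerate}
If $\dd$ is at rest, then $\dd'$ can be taken at rest.
\end{lemma}

\begin{proof}
We may assume $\sigma\le1/2$. Let $K$ and $\varepsilon\le\sigma$ be as in Lemma \ref{flat}(ii). Since $K$ does not depend on $\sigma$, it suffices to obtain (i) with the norm bound $(1+4K)\sigma$. Apply Proposition \ref{nonconvex} with $\varepsilon/2$, and put
$$\U_0=\tfrac12(\U_1+\U_2),\qquad3\kappa=\J_{T,\dd'}(\U_0)-\tfrac12\big(\J_{T,\dd'}(\U_1)+\J_{T,\dd'}(\U_2)\big)>0.$$

\smallskip\noindent\textbf{Step 1.} \emph{Reduction to finite dimensions.}
Take increasing finite dimensional subspaces $\mathbb E_k\subset\mathscr U_T$ with dense union, each consisting of functions that vanish near $t=0$. Let $\Pi_k$ be the orthogonal projections. For some $k$,
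$$\Pi_k\U=\Pi_k\U_0\quad\Longrightarrow\quad\J_{T,\dd'}(\U)\ge\J_{T,\dd'}(\U_0)-\kappa .$$
Otherwise, a sequence of exceptions would be bounded and would converge weakly to $\U_0$, contradicting lower semicontinuity. Write $\mathbb E,\Pi$ for this choice, and put $a_i=\Pi\U_i$. All elements of $\mathbb E$ vanish on a common interval $(0,T')$.

For $\|\dd''-\dd'\|\le\varepsilon/2$, define
$$g(a)=\min\{\J_{T,\dd''}(\U):\Pi\U=a\},\qquad a\in\mathbb E.$$
Then $\frac12\|a\|^2\le g(a)\le\J_{T,\dd''}(a)$, and the constrained minimizers stay bounded when $a$ does. By Lemma \ref{basic}, $g(a)$ is therefore Lipschitz in $(a,\dd'')$ on bounded sets. For $\dd''=\dd'$, we have $g(a_0)-\frac12(g(a_1)+g(a_2))\ge2\kappa$. Hence there is $\varrho\in(0,\varepsilon/2]$ such that
\begin{equation}\label{gap}
g(a_0)-\tfrac12\big(g(a_1)+g(a_2)\big)\ge\kappa\qquad\text{whenever }\|\dd''-\dd'\|\le\varrho.
\end{equation}

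\smallskip\noindent\textbf{Step 2.} \emph{Choice of the tilt.}
Fix such a $\dd''$. Let $g^{**}$ be the convex envelope of $g$, and let $\rV\in\mathbb E$ be a subgradient of $g^{**}$ at $a_0$. We have $\min\J_{T,\dd''}\le g^{**}\le\J_{T,\dd''}$ on $\mathbb E$. If $\xi\in\mathbb E$ and $\|\xi\|=\sigma$, then $\|a_0+\xi\|\le2\sigma\le 1$, and Lemma \ref{flat}(ii) gives
$$(\rV,\xi)\le g^{**}(a_0+\xi)-g^{**}(a_0)\le(1+4K)\sigma^2 .$$
So $\rV$ lies in the closed ball of $\mathbb E$ of radius $(1+4K)\sigma$. We take this ball as $\mathcal K$, extending its elements by zero to $(0,1)$.

\smallskip\noindent\textbf{Step 3.} \emph{Two separated minimizers.}
The function
$$\widetilde g(a)=g(a)-g^{**}(a_0)-(\rV,a-a_0)$$
is nonnegative and continuous, and it grows at least quadratically. Its convex envelope vanishes at $a_0$. Thus its zero set $\mathcal M$ is nonempty and compact. Moreover, $a_0$ lies in the convex hull of $\mathcal M$. If not, some affine function $l$ is negative on $\mathcal M$ and positive at $a_0$. Then $tl\le\widetilde g$ for small $t>0$, so the convex envelope of $\widetilde g$ is positive at $a_0$, a contradiction.

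By \eqref{gap}, $\widetilde g(a_0)\ge\kappa$. The set $\mathcal M$ is bounded, and $\widetilde g$ is Lipschitz on bounded sets, both uniformly in $\dd''$. Hence $\operatorname{dist}(a_0,\mathcal M)\ge\delta$ for some $\delta>0$ independent of $\dd''$. Since $a_0$ is in the convex hull of $\mathcal M$, two points of $\mathcal M$ are at distance at least $\delta$. The controls which realize $g$ at these points are global minimizers of $\J_{T,\dd''}-(\rV,\cdot)$. Now (ii) follows from \eqref{tilt}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Put $\dd_0=\dd$ and $T_0'=1$. For $n\ge1$, apply Lemma \ref{tie} to $\dd_{n-1}$ with a number $\sigma_n>0$ such that
$$\sigma_n\le T_{n-1}',\qquad(1+\|\D\|)\sigma_n\le2^{-n}\min\{\varepsilon,\varrho_1,\dots,\varrho_{n-1}\}.$$
We obtain $\dd_n,T_n',T_n,\varrho_n,\delta_n$ and $\mathcal K_n$. Then $T_n\downarrow0$, and $\dd_n$ converges to some $\dd_\infty$. For any choice of $\rV_j\in\mathcal K_j$,
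\begin{equation}\label{tail}
\Big\|\Big(\dd_\infty\oplus\sum_{j\ge1}\rV_j\Big)-\dd\Big\|\le\varepsilon,\qquad\Big\|\Big(\dd_\infty\oplus\sum_{j>n}\rV_j\Big)-\dd_n\Big\|\le\varrho_n\quad(n\ge1).
\end{equation}

Fix $m$ and put $\rV_j^m=0$ for $j>m$. For $n=m,m-1,\dots,1$ in turn, choose $\rV_n^m\in\mathcal K_n$ by applying Lemma \ref{tie}(ii) to $\dd''=\dd_\infty\oplus\sum_{j>n}\rV_j^m$. This is allowed by \eqref{tail}. The later choices $\rV_j^m$, $j<n$, vanish on $(0,T_n)$, so they do not affect the problem with horizon $T_n$. Thus, with $\dd^m=\dd_\infty\oplus\sum_j\rV_j^m$, the functional $\J_{T_n,\dd^m}$ has two minimizers at distance at least $\delta_n$ for every $n\le m$.

Along a diagonal subsequence, $\rV_j^m\to\rV_j\in\mathcal K_j$ for every $j$. Since $\sum_j\sigma_j<\infty$, we get $\dd^m\to\dd^*:=\dd_\infty\oplus\sum_j\rV_j$, and $\|\dd^*-\dd\|\le\varepsilon$. By the last assertion of Lemma \ref{basic}, each $\J_{T_n,\dd^*}$ has two minimizers at distance at least $\delta_n$. Their states differ, for otherwise their midpoint would have the same state and a smaller cost. If $\dd$ is at rest, then so are all the $\dd_n$ and $\dd^*$.
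\end{proof}

\begin{remark}
Taking $\dd=0$, we obtain examples with zero initial and desired velocities and arbitrarily small $\f$ and $\u^f$. Both $\f$ and $\u^f$ are produced by the construction, and no regularity beyond that of $\mathscr D_s$ is claimed for them. The theorem gives non-uniqueness along a sequence of horizons. It does not assert non-uniqueness at every small horizon.
\end{remark}

\section{Failure of Convexity: Preparation and the Case $1<r<2$}\label{sec6}

\subsection{Prepared data}
Fix $\W\in\mathbb U$ with $\bb:=\D\W\ne0$, and regard $\W$ also as a control that is constant in time. The controls $\U_1,\U_2$ of Proposition \ref{nonconvex} will be small multiples of $\W$.

\begin{lemma}\label{hole}
Let $\mathcal P$ be the set of all $\u_0\in\mathcal V$ for which there is $\varphi\in\mathcal V$ with $\langle\bb,\varphi\rangle\ne0$ and $\supp\varphi\cap\supp\u_0=\emptyset$. Then $\mathbf0\in\mathcal P$, and $\mathcal P$ is dense in $\V_{1-s}$.
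\end{lemma}

\begin{proof}
Choose $\varphi\in\mathcal V$ with $\langle\bb,\varphi\rangle\ne0$. This shows that $\mathbf0\in\mathcal P$. Write $\varphi=\nabla^\perp\psi$ on $\R^2$. It suffices to approximate a given $\v\in\mathcal V$. For small $\rho$, take finitely many $\zeta_j\in\mathrm C_0^\infty(B_\rho(x_j))$, with $x_j\in\supp\v$ and $\sum_j\zeta_j=1$ near $\supp\v$. Put $\varphi_j=\nabla^\perp(\zeta_j\psi)\in\mathcal V$. The field $\varphi-\sum_j\varphi_j$ vanishes near $\supp\v$. So either $\v\in\mathcal P$, or $\langle\bb,\varphi_j\rangle\ne0$ for some $j$.

In the latter case, write $\v=\nabla^\perp\psi_0$ with $\psi_0(x_j)=0$. Let $\zeta$ be a standard cutoff, supported in $B_{2\rho}(x_j)$ and equal to $1$ on $B_\rho(x_j)$. Then $\u_0=\v-\nabla^\perp(\zeta\psi_0)$ lies in $\mathcal P$, with $\|\u_0-\v\|_\H\le C\rho$ and $\|\u_0-\v\|_\V\le C$. By interpolation, $\|\u_0-\v\|_{\V_{1-s}}\le C\rho^s$.
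\end{proof}

We call a datum \emph{prepared} if $\u_0\in\mathcal P$, $\u^f\in\mathcal V$ and, for some $T_*>0$,
\begin{equation}\label{prep}
\f(t)=\G(\u_0),\qquad\u_d(t)=\u_0+\A\u_0\qquad\text{for }0<t<T_*.
\end{equation}
Both right hand sides belong to $\H$, so imposing \eqref{prep} with $T_*$ small changes a datum by little. Hence the prepared data are dense in $\mathscr D_s$, and the prepared data at rest are dense among the data at rest. It is thus enough to prove Proposition \ref{nonconvex} for a prepared datum, and we may assume $T_*\le\varepsilon$.

For $T\le T_*$, the uncontrolled state is the constant $\u_0$, and
\begin{equation}\label{prep1}
\F'(\u_0)\y=(\u_0-\u^f,\y(T)).
\end{equation}
Let $\Omega=\O\setminus\supp\u_0$, and let $\w^0$ solve
$$\partial_t\w^0+\G'(\u_0)\w^0=\bb,\qquad\w^0(0)=\mathbf0 .$$
Since $\u_0\in\mathcal P$, Lemma \ref{linear}(iii) allows us to fix $t_0\in(0,T_*/2)$ such that
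\begin{equation}\label{nonzero}
\w^0(t_0)\not\equiv\mathbf0\quad\text{in }\Omega.
\end{equation}

\subsection{The case $1<r<2$}

\begin{proof}[Proof of Proposition \ref{nonconvex} for $1<r<2$]
Let $\mathcal Z=\{x\in\O:\u_0(x)=\mathbf0\}$. We first arrange that
\begin{equation}\label{source}
\mathbf 1_{\mathcal Z}\,\C(\w^0(t_0))\ne0\quad\text{in }\V'.
\end{equation}
If $\u_0=\mathbf0$, this holds already, as one sees by testing with $\w^0(t_0)$. Suppose that it fails. By \eqref{nonzero}, there is a disk $B\Subset\Omega$ with $\int_B\C(\w^0(t_0))\d x\ne0$. Testing with elements of $\mathcal V$ that are constant on $B$, we see that $\mathbf 1_B\C(\w^0(t_0))\ne0$ in $\V'$. Hence $\mathbf 1_{\mathcal Z\setminus B}\C(\w^0(t_0))\ne0$ in $\V'$.

Take $\v\in\mathcal V$ that vanishes outside $B$ and is nonzero a.e. in $B$. Replace $\u_0$ by $\u_0+\sigma\v$, and redefine $\f,\u_d$ on $(0,T_*)$ by \eqref{prep}. Up to a null set, the new zero set is $\mathcal Z\setminus B$. As $\sigma\downarrow0$, the new datum tends to the old one, and by Lemma \ref{linear}(i) the new $\w^0(t_0)$ tends to the old one in $\H$. So \eqref{source} holds for small $\sigma>0$, and \eqref{prep1} remains valid.

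Now let $\z$ solve
$$\partial_t\z+\G'(\u_0)\z=-\beta\mathbf 1_{\mathcal Z}\,\C(\w^0),\qquad\z(0)=\mathbf0 .$$
The right hand side is continuous at $t_0$ with values in $\V'$. By \eqref{source}, there is $T\le T_*$ with $\z(T)\ne\mathbf0$. After an arbitrarily small change of $\u^f$, the number $\kappa=(\u_0-\u^f,\z(T))$ is nonzero. Replacing $\W$ by $-\W$ changes the signs of $\w^0$ and $\z$, so we may assume $\kappa<0$. Let $\dd'$ be the resulting datum.

For $\theta\downarrow0$, put $\y=\theta\w^0+\theta^r\z$. The field $\u_0+\y$ solves the state equation with control $\theta\W$, up to the residual
$$\B(\y)+\beta\big[\C(\u_0+\y)-\C(\u_0)-\C'(\u_0)\y-\theta^r\mathbf 1_{\mathcal Z}\,\C(\w^0)\big].$$
The first term is $O(\theta^2)$ in $\L^2(0,T;\V')$. The bracket divided by $\theta^r$ tends to zero pointwise: on $\mathcal Z$ by homogeneity, and off $\mathcal Z$ because $\C$ is smooth away from $0$ and $r<2$. Since $\C'$ is H\"older continuous with exponent $r-1$, this quotient is dominated by $C(|\w^0|+|\z|)^r\in\L^2(Q_T)$. By \eqref{stab}, $\u_{\theta\W}=\u_0+\y+o(\theta^r)$ in $\X_T$. Therefore, by \eqref{expand} and \eqref{prep1},
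$$\J_{T,\dd'}(\theta\W)=\J_{T,\dd'}(0)+\theta(\u_0-\u^f,\w^0(T))+\kappa\theta^r+o(\theta^r).$$
It follows that
$$\J_{T,\dd'}(0)+\J_{T,\dd'}(2\theta\W)-2\J_{T,\dd'}(\theta\W)=(2^r-2)\kappa\theta^r+o(\theta^r)<0$$
for small $\theta>0$. We take $\U_1=0$ and $\U_2=2\theta\W$.
\end{proof}

\section{Failure of Convexity: The Case $r>1+2/s$}\label{sec7}

In this section $r>1+2/s\ge3$. In particular, $\C$ is three times continuously differentiable and $\C''(0)=0$.

\subsection{An inviscid model}
Let $\H(\R^2)$ be the space of divergence free fields in $\L^2(\R^2)$, and let $\mathbb P$ be the orthogonal projection onto it. For $\v\in\mathcal V(B_1)$, the operator $\Lambda_\v\y=\beta\mathbb P(\C'(\v)\y)$ is bounded, self-adjoint and nonnegative on $\H(\R^2)$. Its kernel consists of the fields that vanish a.e. on $\{\v\ne\mathbf0\}$. The contraction semigroup $E_\v(t)=e^{-t\Lambda_\v}$ has the following properties.
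\begin{enumerate}
\item[(E1)] $E_{\sigma\v}(t)=E_\v(\sigma^{r-1}t)$ for $\sigma>0$.
\item[(E2)] $E_\v(t)\y-\y$ is curl free outside $\supp\v$.
\item[(E3)] $\|E_\v(t)\y-\y\|_{\L^2(\R^2)}\le t\|\Lambda_\v\y\|_{\L^2(\R^2)}\le t\beta\|\C'(\v)\|_{\L^\infty}\|\y\|_{\L^2(B_1)}$.
\item[(E4)] $\|E_\v(t)\y\|_{\L^2(B_1)}\le\sqrt2\,\|\y\|_{\L^2(B_1)}$.
\item[(E5)] Let $R=\operatorname{diag}(-1,1)$, and call $\y$ \emph{symmetric} if $\y(Rx)=R\y(x)$. If the stream function of $\v$ is even in $x_1$, then $E_\v(t)$ preserves symmetry.
\end{enumerate}
The first three are immediate. For (E4), extend the stream function of $\y|_{B_1}$ by inversion in the unit circle. This gives $\widetilde\y\in\H(\R^2)$ with $\widetilde\y=\y$ on $B_1$ and $\|\widetilde\y\|_{\L^2(\R^2)}=\sqrt2\|\y\|_{\L^2(B_1)}$. Since $\y-\widetilde\y\in\ker\Lambda_\v$, we have $E_\v(t)\y=E_\v(t)\widetilde\y$ on $B_1$. For (E5), note that $\v(Rx)=-R\v(x)$, whence $\C'(\v(Rx))=R\,\C'(\v(x))R$.

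Let $\e=(0,1)$, and fix a symmetric $\y_0\in\mathcal V(B_2)$ with $\y_0=\e$ on $B_1$. A symmetric field that is continuous at the origin is parallel to $\e$ there. Recall also that a field which is divergence free and curl free is harmonic.

\begin{lemma}[One gap]\label{aperture}
There is an absolute constant $c_0>0$ with the following property. For every $\varepsilon\in(0,1/8)$, there is $\v\in\mathcal V(B_1\setminus\overline{B_\varepsilon})$, with stream function even in $x_1$, such that
$$\big(E_\v(1)\y_0\big)(0)\cdot\e\ge\frac{c_0}{\varepsilon\log(1/\varepsilon)} .$$
\end{lemma}

\begin{proof}
Let $\Sigma=\{(x_1,0):2\varepsilon\le|x_1|\le1/2\}$. Let $\mathbb K_0$ be the space of fields in $\H(\R^2)$ that vanish near $\Sigma$, and let $\mathbb K$ be its closure. We compute the projection of $\y_0$ onto $\mathbb K$ by means of the classical potential flow past two slits.

With $z=x_1+ix_2$, put
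$$F(z)=\frac{z^2-\kappa}{\sqrt{(z^2-4\varepsilon^2)(z^2-1/4)}},\qquad\kappa=\frac{I_2}{I_0},\qquad I_j=\int_{2\varepsilon}^{1/2}\frac{x^j\d x}{\sqrt{(x^2-4\varepsilon^2)(1/4-x^2)}}.$$
The square root is holomorphic off $\Sigma$ and asymptotic to $z^2$ at infinity. It is even, and it is negative on the imaginary axis. Thus $F(z)=1+O(|z|^{-2})$ at infinity. Since $I_2\ge3/16$ and $I_0\le C\log(1/\varepsilon)$, there is $c_0>0$ with
\begin{equation}\label{F0}
F(0)=\frac\kappa\varepsilon\ge\frac{2c_0}{\varepsilon\log(1/\varepsilon)} .
\end{equation}
By the choice of $\kappa$, the integral of $F$ around each slit is zero. So $F$ has a single valued primitive $\psi+i\varphi$ off $\Sigma$, and
$$\y_*:=(\operatorname{Im}F,\operatorname{Re}F)=\nabla^\perp\psi=\nabla\varphi\quad\text{off }\Sigma.$$
The boundary values of $F$ on the slits are purely imaginary, and its singularities at the tips are of order $-1/2$. Hence $\psi$ extends to a continuous function in $\mathrm H^1_{\mathrm{loc}}(\R^2)$, with constant values $\psi_\pm$ on the two slits. In particular, $\widehat\y=\y_0+\y_*-\e$ belongs to $\H(\R^2)$ and equals $\y_*$ in $B_1$.

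We claim that $\widehat\y$ is the projection of $\y_0$ onto $\mathbb K$. Let $\zeta_\pm\in\mathrm C_0^\infty(B_1)$ have disjoint supports and equal $1$ near the respective slits, and let $\mathcal T_h(t)=\max\{-h,\min\{t,h\}\}$. Then
$$\widehat\y-\sum_\pm\nabla^\perp\big(\zeta_\pm\mathcal T_h(\psi-\psi_\pm)\big)\in\mathbb K_0 .$$
These fields tend to $\widehat\y$ in $\L^2$ as $h\downarrow0$, because $\nabla\psi=0$ a.e. on each level set of $\psi$. So $\widehat\y\in\mathbb K$. Next, let $\y\in\mathbb K_0$, and choose $\zeta\in\mathrm C_0^\infty(\R^2)$ equal to $1$ near $\Sigma$, with $\y=\mathbf0$ on $\supp\zeta$. Then
$$(\widehat\y-\y_0,\y)=\big(\nabla[(1-\zeta)(\varphi-x_2)],\y\big)=0,$$
since square integrable gradients are orthogonal to $\H(\R^2)$. This proves the claim.

For $0<h<\varepsilon$, let $\Sigma_h=\{2\varepsilon-h<|x_1|<1/2+h,\ |x_2|<h\}$. Choose $\v_h=\nabla^\perp(\chi_1(x_1)\chi_2(x_2))$, where $\chi_1,\chi_2$ are smooth and nonnegative, $\chi_1$ is even and positive exactly for $2\varepsilon-h<|x_1|<1/2+h$, and $\chi_2$ is supported in $[-h,h]$ with $\chi_2'\ne0$ for $0<|x_2|<h$. Then $\v_h$ is nonzero a.e. in $\Sigma_h$ and vanishes elsewhere. As $h\downarrow0$, the kernels of $\Lambda_{\v_h}$ increase to $\mathbb K_0$. By the spectral theorem,
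$$\lim_{h\downarrow0}\lim_{t\to\infty}E_{\v_h}(t)\y_0=\widehat\y\quad\text{in }\L^2(\R^2).$$
By (E2), all these fields are harmonic in $B_\varepsilon$, so their values at the origin converge as well. The lemma follows from \eqref{F0} and (E1).
\end{proof}

\begin{lemma}[A cascade of gaps]\label{cascade}
Let $\delta,\eta\in(0,1)$. There are $\lambda\in(0,1/2)$ and $\v\in\mathcal V(B_1)$ such that the fields defined by $\y_{k+1}(x)=(E_\v(1)\y_k)(\lambda x)$ satisfy
$$\|\y_k-m_k\e\|_{\L^2(B_1)}\le\eta m_k,\qquad m_k\lambda^k\ge\lambda^{\delta k}\qquad(k\ge0)$$
for suitable numbers $m_k$.
\end{lemma}

\begin{proof}
Take $\varepsilon$ small and $\v$ from Lemma \ref{aperture}. Put $L=\log(1/\varepsilon)$ and $\lambda=\varepsilon L^{-4}$. The constants in this proof are absolute. We show by induction that $\y_k$ is symmetric and harmonic in $B_1$, and that $\|\y_k-m_k\e\|_{\L^2(B_1)}\le L^{-2}m_k$ for some $m_k>0$. This holds for $k=0$ with $m_0=1$.

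Assume it for $k$, and write
$$\y=E_\v(1)\y_k=m_kE_\v(1)\y_0+\y',\qquad\y'=E_\v(1)(\y_k-m_k\y_0).$$
By (E4), $\|\y\|_{\L^2(B_1)}\le Cm_k$ and $\|\y'\|_{\L^2(B_1)}\le CL^{-2}m_k$. By (E2), both fields are harmonic in $B_\varepsilon$. Therefore
$$|\y'(0)|\le\frac{Cm_k}{\varepsilon L^2},\qquad\sup_{B_{\varepsilon/2}}|\nabla\y|\le\frac{Cm_k}{\varepsilon^2}.$$
By (E5), $\y$ is symmetric, so $\y(0)=m_{k+1}\e$ for some $m_{k+1}$. For small $\varepsilon$, Lemma \ref{aperture} gives $m_{k+1}\ge c_0m_k/(2\varepsilon L)$. For $|x|\le1$, we then have
$$|\y(\lambda x)-m_{k+1}\e|\le Cm_k\lambda\varepsilon^{-2}\le CL^{-3}m_{k+1}.$$
This closes the induction if $\varepsilon$ is small. Finally, $\lambda m_{k+1}/m_k\ge c_0L^{-5}/2\ge\lambda^\delta$ and $L^{-2}\le\eta$ for small $\varepsilon$.
\end{proof}

One more profile is needed, on which the second derivative of the drag acts. Choose $\v_*\in\mathcal V(B_1)$ equal to $(1+x_1)\e$ near the origin. There,
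$$\C''(\v_*)(\e,\e)=r(r-1)(1+x_1)^{r-2}\e,$$
and this field has nonzero curl. So there is $\phi\in\mathcal V(B_1)$ with $(\C''(\v_*)(\e,\e),\phi)=2$. By continuity and homogeneity, there is $\eta\in(0,1)$ such that, for all $m>0$,
\begin{equation}\label{core}
\|\y-m\e\|_{\L^2(B_1)}\le3\eta m\quad\Longrightarrow\quad(\C''(\v_*)(\y,\y),\phi)\ge m^2 .
\end{equation}
Replacing $(\v_*,\phi)$ by $(\sigma\v_*,\sigma^{2-r}\phi)$ preserves \eqref{core}. We may therefore also assume that
\begin{equation}\label{weakcore}
\beta\|\C'(\v_*)\|_{\L^\infty}\le\eta/3 .
\end{equation}

\subsection{The viscous construction}

\begin{proof}[Proof of Proposition \ref{nonconvex} for $r>1+2/s$]
Let $\dd$ be prepared, and let $\Omega,\w^0,t_0$ be as in section \ref{sec6}. By \eqref{nonzero}, $\Omega$ contains a common Lebesgue point of $\w^0(t_0)$ and $|\nabla\w^0(t_0)|^2$ at which $\w^0(t_0)\neq\mathbf 0$. After a rigid change of coordinates and a rescaling of $\W$, this point is the origin and the value there is $\e$. Poincar\'e's inequality on dyadic disks gives $\|\w^0(t_0)-\e\|_{\L^2(B_\ell)}\le C\ell^2$ for small $\ell$. By Lemma \ref{linear}(iii),
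\begin{equation}\label{leb}
\|\w^0(t)-\e\|_{\L^2(B_\ell)}\le C\ell^2,\qquad\|\w^0(t)\|_\V\le C\qquad\text{for }t_0\le t\le t_0+\ell^2 .
\end{equation}

\smallskip\noindent\textbf{Step 1.} \emph{Parameters.}
Put
$$\gamma=1-\frac2{r-1},\qquad\omega=s-\frac2{r-1}.$$
The assumption on $r$ gives $0<\omega\le\gamma<1$. Apply Lemma \ref{cascade} with $\delta=\gamma\omega/48$ and with $\eta$ from \eqref{core}. This fixes $\lambda$ and $\v$. For a large integer $N$ and $0\le k\le N$, define
\begin{gather*}
\ell=\lambda^{\gamma N/3},\qquad\nu=\ell^{\omega/4},\qquad\ell_k=\ell\lambda^k,\qquad\tau_k=\nu\ell_k^2,\\
a_k=\tau_k^{-1/(r-1)},\qquad\rho_k=a_k\ell_k=\nu^{-1/(r-1)}\ell_k^\gamma,\qquad M=\ell^2/\rho_N .
\end{gather*}
The $k$-th pulse will have radius $\ell_k$, duration $\tau_k$ and amplitude $a_k$. Below, the positive constants $C,c$ do not depend on $N$ or $k$. As $N\to\infty$, we have $\nu\to0$ and $N=O(\log(1/\nu))$. Using $1/(r-1)<1/2$, $\ell^\gamma\le\nu^4$ and $\ell_N^\gamma=\ell^{\gamma+3}$, we find
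\begin{equation}\label{par}
\ell\le\nu^4,\qquad\rho_k\le\nu^{-1/2}\ell_k^\gamma\le\nu^3\lambda^{\gamma k},\qquad M\ge\ell^{-1}\ge\nu^{-4}.
\end{equation}
Since $\lambda^{\delta N}=\nu^{1/4}$, Lemma \ref{cascade} also gives
\begin{equation}\label{signal}
m_N\ell_N\ge\ell\,\nu^{1/4}.
\end{equation}

\smallskip\noindent\textbf{Step 2.} \emph{The pulses and their force.}
Let $t_{k+1}=t_k+\tau_k$, $I_k=[t_k,t_{k+1}]$ and $I=[t_0,t_{N+1}]$, so that $|I|\le2\nu\ell^2$. For large $N$, we have $I\subset(0,T_*)$ and $B_\ell\Subset\Omega$. Put $\v_k=\v$ for $k<N$, and $\v_N=\v_*$. Fix a nonnegative $\chi\in\mathrm C_0^\infty(0,1)$ with $\int_0^1\chi^{r-1}=1$, and define
$$\q(t,x)=a_k\,\chi\Big(\frac{t-t_k}{\tau_k}\Big)\v_k\Big(\frac x{\ell_k}\Big)\quad\text{for }t\in I_k,\qquad\q(t)=\mathbf0\quad\text{for }t\notin I.$$
Since $a_k^2\tau_k=\nu\rho_k^2$, we get from \eqref{par}
\begin{equation}\label{qsmall}
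\|\q\|_{\X_{T_*}}+\|\q\|_{\L^2(I;\L^\infty)}\le C\nu^3 .
\end{equation}
The supports of $\q$ and $\u_0$ are disjoint. Hence, on $(0,T_*)$, the smooth field $\bar\u=\u_0+\q$ is the uncontrolled state for the force
$$\f'=\f+\partial_t\q+\G(\q).$$
On $I_k$, the field $\partial_t\q-\mu\Delta\q+(\q\cdot\nabla)\q+\alpha\q+\beta\C(\q)$ is supported in $B_{\ell_k}$. It is bounded by $Ca_k/\tau_k$, because
\begin{equation}\label{rates}
a_k^{r-1}=\tau_k^{-1},\qquad\ell_k^{-2}=\nu\tau_k^{-1},\qquad a_k/\ell_k=\nu\rho_k\tau_k^{-1}.
\end{equation}
Apply \eqref{sob} with $\sigma=s-\omega/2$. It shows that a field bounded by $1$ and supported in $B_{\ell_k}$ has norm at most $C\ell_k^{1+s-\omega/2}$ in $\V_{-s}$. Since $\gamma+s-1=\omega$, we obtain
$$\|\f'-\f\|_{\L^2(I_k;\V_{-s})}\le Ca_k\tau_k^{-1/2}\ell_k^{1+s-\omega/2}=C\nu^{-1/2}\rho_k\ell_k^{s-1-\omega/2}\le C\nu^{-1}\ell_k^{\omega/2}.$$
Summing over $k$ and using $\ell^{\omega/2}=\nu^2$, we conclude that
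\begin{equation}\label{fsmall}
\|\f'-\f\|_{\L^2(0,1;\V_{-s})}\le C\nu .
\end{equation}

\smallskip\noindent\textbf{Step 3.} \emph{The first variation follows the inviscid model.}
Let $\w$ solve \eqref{lin} on $(0,T_*)$ with this $\bar\u$ and with $\g=\bb$. By \eqref{qsmall}, the constant in Lemma \ref{linear}(i) is bounded independently of $N$. In particular, $\|\w\|_{\X_{T_*}}\le C$. Also $\w=\w^0$ on $[0,t_0]$.

On $I$, let $\bY$ solve
$$\partial_t\bY+\beta\mathbb P(\C'(\q)\bY)=\mathbf0,\qquad\bY(t_0)=\y_0(\cdot/\ell),$$
in $\H(\R^2)$. Since $a_k^{r-1}\tau_k=1$ and $\mathbb P$ commutes with dilations,
\begin{equation}\label{Yk}
\bY(t,\ell_kx)=\big(E_{\v_k}(\vartheta)\y_k\big)(x),\qquad\vartheta=\int_0^{(t-t_k)/\tau_k}\chi^{r-1}\in[0,1],\qquad t\in I_k .
\end{equation}
We have $\|\bY(t)\|_{\L^2}\le C\ell$ and $\|\nabla\bY(t_0)\|_{\L^2}\le C$. The equation for $\bY$ is a linear ordinary differential equation in $\mathrm H^1(\R^2)$ as well. Differentiating it in space and using $\C'\ge0$, we get on $I_k$
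$$\frac{\mathrm d}{\mathrm dt}\|\nabla\bY\|_{\L^2}\le C\|\nabla(\C'(\q))\|_{\L^\infty}\|\bY\|_{\L^2}\le\frac{C\ell}{\tau_k\ell_k}.$$
Thus $\|\nabla\bY\|_{\L^2}\le C\ell/\ell_k$ on $I_k$, and
\begin{equation}\label{gradY}
\|\nabla\bY\|_{\L^2(I\times\R^2)}\le C\ell\sqrt{N\nu}.
\end{equation}

Next we localize $\bY-\bY(t_0)$ to $\Omega$. The field $\mathbf k=\beta\C'(\q)\bY$ is supported in $B_\ell$, and
$$\int_I\|\mathbf k\|_{\L^1}\d t\le C\sum_{j=0}^N\ell_j\ell\le C\ell^2 .$$
With $\Gamma=(2\pi)^{-1}\log|x|$, put
$$\Psi(t)=-\int_{t_0}^t\Gamma*\curl\mathbf k\d t',\qquad P=\Gamma*\operatorname{div}\mathbf k .$$
Then $\bY=\bY(t_0)+\nabla^\perp\Psi$ and $\nabla^\perp\partial_t\Psi=-\mathbf k+\nabla P$. Fix $\zeta\in\mathrm C_0^\infty(\Omega)$, independent of $N$ and equal to $1$ near the origin. For large $N$, the set $\Omega_\zeta=\supp\nabla\zeta$ is at a fixed positive distance from $B_\ell$. Hence
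$$\sup_{t\in I}\big\||\Psi|+|\nabla\Psi|\big\|_{\L^\infty(\Omega_\zeta)}+\int_I\big\||\partial_t\Psi|+|P|\big\|_{\L^\infty(\Omega_\zeta)}\d t\le C\ell^2 .$$
The field $\y=\nabla^\perp(\zeta\Psi)$ takes values in $\V$, is supported in $\Omega$ and vanishes at $t_0$. By \eqref{gradY}, $\|\y\|_{\L^2(I;\V)}\le C\ell\sqrt{N\nu}$. Since $\nabla(\zeta P)=0$ in $\V'$,
$$\partial_t\y+\mathbf k=\partial_t\Psi\,\nabla^\perp\zeta-P\nabla\zeta\quad\text{in }\V'.$$

Set $\widetilde\w=\w^0+\y$. In $B_\ell$ we have $\widetilde\w=\bY+(\w^0-\e)$, so $\|\widetilde\w(t)\|_{\L^2(B_\ell)}\le C\ell$. Disjointness of the supports gives
$$\G'(\bar\u)=\G'(\u_0)+\B'(\q)+\beta\C'(\q),\qquad\G'(\u_0)\y=(\mu\A+\alpha)\y .$$
Therefore, on $I$,
\begin{align*}
\partial_t\widetilde\w+\G'(\bar\u)\widetilde\w-\bb={}&\big[\partial_t\Psi\,\nabla^\perp\zeta-P\nabla\zeta+\beta\C'(\q)(\w^0-\e)\big]\\
&+\big[(\mu\A+\alpha)\y+\B'(\q)\widetilde\w\big].
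\end{align*}
By \eqref{leb}, the first bracket has norm at most $CN\ell^2$ in $\L^1(I;\L^2)$. By \eqref{qsmall}, the second has norm at most $C\ell\sqrt{N\nu}+C\ell\nu^3$ in $\L^2(I;\V')$. We apply Lemma \ref{linear}(i) on $I$ to $\w-\widetilde\w$, and use \eqref{leb} and $\ell\le\nu^4$. The result is
\begin{equation}\label{close}
\sup_{t\in I}\|\w-\bY\|_{\L^2(B_\ell)}+\|\w\|_{\L^2(I;\V)}\le C\ell\sqrt{N\nu},\qquad\sup_{t\in I}\|\w\|_{\L^2(B_\ell)}\le C\ell .
\end{equation}

Lemma \ref{cascade} gives $\|\y_N\|_{\L^2(B_1)}\le3m_N$. So \eqref{Yk}, (E3) and \eqref{weakcore} show that $\bY(t,\ell_N\cdot)$ is within $2\eta m_N$ of $m_N\e$ in $\L^2(B_1)$ for $t\in I_N$. By \eqref{close} and \eqref{signal}, replacing $\bY$ by $\w$ adds an error of at most $C\sqrt N\nu^{1/4}m_N$. Thus, for large $N$,
\begin{equation}\label{focus}
\|\w(t,\ell_N\cdot)-m_N\e\|_{\L^2(B_1)}\le3\eta m_N,\qquad t\in I_N .
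\end{equation}

\smallskip\noindent\textbf{Step 4.} \emph{Upper bounds for the second variation.}
Let $\z$ solve
\begin{equation}\label{second}
\partial_t\z+\G'(\bar\u)\z=-\h_0-\h_1,\qquad\z(0)=\mathbf0,
\end{equation}
where
$$\h_0=2\B(\w)+\beta\C''(\u_0)(\w,\w),\qquad\h_1=\beta\C''(\q)(\w,\w).$$
Since $\w$ is bounded in $\L^4(Q_{T_*})$, we have $\|\h_0\|_{\L^2(0,T_*;\V')}\le C$. In particular, $\|\z(t_0)\|_\H\le C$. On $I$, Ladyzhenskaya's inequality in $B_\ell$ and \eqref{close} give
$$\|\w\|_{\L^4(B_\ell)}^2\le C\|\w\|_{\L^2(B_\ell)}\big(\|\w\|_\V+\ell^{-1}\|\w\|_{\L^2(B_\ell)}\big)\le C\ell\big(\|\w\|_\V+1\big).$$
Using \eqref{close} once more, we obtain
$$\int_{I_k}\|\h_1\|_{\L^2}\d t\le Ca_k^{r-2}\,\ell\,\tau_k^{1/2}\,\ell\sqrt{N\nu}=C\sqrt N\,\frac{\ell^2}{\rho_k}.$$
The numbers $1/\rho_k$ increase geometrically. So Lemma \ref{linear}(i) yields
\begin{equation}\label{zupper}
\|\h_1\|_{\L^1(I;\L^2)}+\|\z\|_{\X_{T_*}}\le C\sqrt N\,M .
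\end{equation}

The field $\z$ is much smaller when tested against the fixed smooth field $\mathbf p=\u_0-\u^f\in\mathcal V$. Indeed, on $I_k$, moving the derivatives onto $\mathbf p$ and using $\|\q\|_\H\le C$ and $\|\mathbf p\|_{\L^2(B_{\ell_k})}\le C\ell_k$, we find
$$|\langle\G'(\bar\u)\z,\mathbf p\rangle|\le C\Big(1+\frac{\ell_k}{\tau_k}\Big)\|\z\|_\H,\qquad|(\h_1,\mathbf p)|\le C\ell\|\h_1\|_{\L^2}.$$
Integrating \eqref{second} from $t_0$, and using \eqref{zupper} and \eqref{par}, we get
\begin{equation}\label{zweak}
\sup_{t\in I}|(\z(t),\mathbf p)|\le C+C\ell\sqrt N\,M\le C\nu^3\sqrt N\,M .
\end{equation}

\smallskip\noindent\textbf{Step 5.} \emph{A lower bound for the second variation.}
We test \eqref{second} on $I_N$ with $\phi_N=\ell_N^{-1}\phi(\cdot/\ell_N)$, whose norm in $\H$ does not depend on $N$. By \eqref{core}, \eqref{focus} and \eqref{signal},
$$\int_{I_N}(\h_1,\phi_N)\d t\ge c\,a_N^{r-2}\tau_N\,m_N^2\ell_N=c\,\frac{(m_N\ell_N)^2}{\rho_N}\ge c\,\nu^{1/2}M .$$
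Moreover, $\int_{I_N}|\langle\h_0,\phi_N\rangle|\d t\le C\tau_N^{1/2}\ell_N^{-1}\le C$. Integration by parts and \eqref{rates} give
$$|\langle\G'(\bar\u)\z,\phi_N\rangle|\le C\Big(\frac1{\ell_N^2}+\frac{a_N}{\ell_N}+\frac1{\tau_N}\Big)\|\z\|_\H\le\frac C{\tau_N}\|\z\|_\H\quad\text{on }I_N .$$
Hence $c\,\nu^{1/2}M\le C+C\max_{I_N}\|\z\|_\H$. Since $\nu^{1/2}M\to\infty$, for large $N$ there is $T\in I_N$ with
\begin{equation}\label{zlower}
\|\z(T)\|_\H\ge c\,\nu^{1/2}M .
\end{equation}

\smallskip\noindent\textbf{Step 6.} \emph{Conclusion.}
We take this $T<T_*$ as the horizon and define
$$\dd'=\Big(\u_0,\ \f',\ \u_d,\ \u^f+\nu\,\frac{\z(T)}{\|\z(T)\|_\H}\Big).$$
By \eqref{fsmall}, $\|\dd'-\dd\|\le C\nu$. If $\dd$ is at rest, so is $\dd'$. From now on, $\F$ refers to $T$ and $\dd'$. By \eqref{prep}, \eqref{qsmall} and \eqref{zupper}--\eqref{zlower},
\begin{align*}
\F'(\bar\u)\z&=\int_0^T\big[(\q,\z)+(\nabla\q,\nabla\z)\big]\d t+(\q(T)+\mathbf p,\z(T))-\nu\|\z(T)\|_\H\\
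&\le\big(C\nu^3\sqrt N-c\,\nu^{3/2}\big)M .
\end{align*}
As $M\ge\nu^{-4}$, the right hand side tends to $-\infty$ when $N\to\infty$. Since $\Q(\w)\le C$, we can fix $N$ so that $\|\dd'-\dd\|\le\varepsilon$ and
\begin{equation}\label{negative}
T\|\W\|_{\mathbb U}^2+\Q(\w)+\F'(\bar\u)\z<0 .
\end{equation}

It remains to identify the left hand side of \eqref{negative} as a second derivative of the cost. By Lemma \ref{linear}(ii), $\w\in\L^\infty(0,T;\V)$. Hence $\h_0+\h_1\in\L^\infty(0,T;\L^{4/3}(\O))$, and the same lemma gives $\z\in\L^\infty(0,T;\V)$. So $\w,\z\in\L^q(Q_T)$ for every finite $q$. By Taylor's formula, $\bar\u+\theta\w+\frac12\theta^2\z$ solves the state equation with force $\f'+\theta\bb$, up to a residual of order $|\theta|^3$ in $\L^2(0,T;\V')$. By \eqref{stab},
$$\u_{\theta\W}=\bar\u+\theta\w+\tfrac12\theta^2\z+O(|\theta|^3)\quad\text{in }\X_T .$$
Inserting this in \eqref{expand}, we arrive at
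$$\J_{T,\dd'}(\theta\W)+\J_{T,\dd'}(-\theta\W)-2\J_{T,\dd'}(0)=\theta^2\big[T\|\W\|_{\mathbb U}^2+\Q(\w)+\F'(\bar\u)\z\big]+O(|\theta|^3).$$
By \eqref{negative}, this is negative for small $\theta>0$. We take $\U_1=\theta\W$ and $\U_2=-\theta\W$. This completes the proof of Proposition \ref{nonconvex}, and with it the proof of Theorem \ref{main}.
\end{proof}

\end{document}
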